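\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{font=\upshape,label=(\alph*),itemsep=0pt,leftmargin=2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzero}{\bm{0}}
\renewcommand{\epsilon}{\varepsilon}

\title{Sample Complexity under Decision-Dependent Noise:\\ A Proof by Reflection}
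\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a smooth nonconvex function on $\R^d$ from unbiased function values whose noise depends on the query point.
Hikima and Takeda proved that gradient descent with finite differences, averaged over spherical or Gaussian directions, reaches an $\epsilon$-stationary point with $O(d^2\epsilon^{-6})$ samples, and with $O(d^2\epsilon^{-5})$ samples when the Hessian is Lipschitz.
Their proof and later analyses identify the mean of the estimator with the gradient of a smoothed objective.
We show that this identification can be avoided.
Pairing each direction with its mirror image bounds the bias using only the mean value inequality.
The result is one short, self-contained proof for both distributions and both smoothness classes.
A variant of the pairing gives the same two bounds for Rademacher directions, for which Hikima and Takeda obtained $O(d^3\epsilon^{-6})$ and $O(d^{5/2}\epsilon^{-5})$.
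\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
\min_{\bx\in\R^d}\quad F(\bx):=\E_{\bxi\sim D(\bx)}[f(\bx,\bxi)], \label{eq:problem}
\end{align}
in which $F$ may be nonconvex and $F^*:=\inf_{\bx}F(\bx)$ is finite.
An algorithm learns about $F$ only by choosing a point $\bx$ and receiving a value $f(\bx,\bxi)$ with $\bxi\sim D(\bx)$.
Such feedback occurs in performative prediction \citep{perdomo2020}, for instance when demand reacts to a posted price.
The \emph{sample complexity} of an algorithm is the number of values it uses to produce a point $\bar{\bx}$ with $\E[\|\nabla F(\bar{\bx})\|^2]\le\epsilon^2$.

\citet{hikima2025} studied gradient descent in which the gradient is replaced by an average of two-point finite differences.
Their main result (Theorems 9, 10, 14, and 15 of that paper) concerns directions that are uniform on the sphere or Gaussian.
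For both, the sample complexity is $O(d^2\epsilon^{-6})$ if $\nabla F$ is Lipschitz, and $O(d^2\epsilon^{-5})$ if $\nabla^2F$ is Lipschitz as well.

The difficulty lies in the bias of the estimator, because a direct bound on the Taylor remainder loses a factor $\sqrt d$.
The established remedy is to convolve $F$ with a kernel suited to the directions, to prove that the estimator is unbiased for the gradient of the convolution, and to compare that gradient with $\nabla F$.
For the sphere, the second step requires the divergence theorem.

We replace these three steps by one symmetrization.
To bound the component of the bias along a unit vector $\be$, we compare the direction $\bv$ with its reflection $\bv-2(\be^\top\bv)\be$.
The two vectors have the same law and opposite components along $\be$, and they are typically close, so their contributions almost cancel.
This has three consequences.
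\begin{enumerate}
\item The result of \citet{hikima2025} follows, for their algorithm and under their assumptions, without a smoothed objective, integration by parts, or formulas for fourth-moment matrices.
\item Its four cases are instances of a single inequality with explicit constants (Theorems~\ref{thm:general} and~\ref{thm:main}).
\item Since no smoothing kernel is needed, the idea extends to Rademacher directions and improves the dependence on $d$ that they obtained for this case (Theorem~\ref{thm:rad}).
\end{enumerate}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm{op}}$ for the induced matrix norm, and $\be_1,\dots,\be_d$ for the standard basis.
The initial gap is $\Delta:=F(\bx_0)-F^*$.
Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\Delta$, the step size $\eta$, and the constants $\sigma,M,H$ of Section~\ref{sec:assumptions}, but not on $d$ or $\epsilon$.

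\section{Related work}
\subsection{Analyses based on smoothing}
The standard references for the smoothing identity are \citet{flaxman2005} for the sphere and \citet{nesterov2017} for the Gaussian distribution.
\citet{berahas2022} derive bias and variance bounds from it, and \citet{hikima2025} import their bias bounds and adapt their covariance calculations.
Earlier, \citet{akhavan2024} obtained rates of the same order for a kernel-weighted estimator, assuming noise that is independent of the current direction.

Table~\ref{tab:overview} also lists three later analyses.
\citet{liu2026} apply online-to-nonconvex conversion to the smoothed objective.
When $F$ is also Lipschitz, their algorithm improves $\epsilon^{-5}$ to $\epsilon^{-9/2}$; we do not reprove that bound.
\citet{chayti2026} recover the rates of \citet{hikima2025} with a momentum method that uses one direction per step, and they invoke the smoothing identity for the bias.
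\citet{chen2026}, working with comparison oracles, treat spherically symmetric directions together under the normalization that we use below.
They condition on the length of the direction and then apply the identity of \citet{flaxman2005}.

\begin{table}[t]
\centering\small
\caption{Analyses with quadratic dependence on $d$. Each gives $O(d^2\epsilon^{-6})$ for a Lipschitz gradient. The last column assumes a Lipschitz Hessian in addition. Differences between the oracle models are described in the text.}
\label{tab:overview}
\begin{tabular}{lll}
\toprule
& Main tools & Complexity\\
\midrule
\citet{akhavan2024} & Stokes' theorem, Poincar\'e inequality & $O(d^2\epsilon^{-5})$\\
\citet{hikima2025} & Ball and Gaussian smoothing, matrix moments & $O(d^2\epsilon^{-5})$\\
\citet{liu2026} & Ball smoothing, online-to-nonconvex conversion & $O(d^2\epsilon^{-9/2})$\\
\citet{chayti2026} & Smoothing identity, momentum error recursion & $O(d^2\epsilon^{-5})$\\
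\citet{chen2026} & Radial conditioning, ball smoothing & $O(d^2\epsilon^{-5})$\\
\midrule
This paper & One reflection, mean value inequality & $O(d^2\epsilon^{-5})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Origins of the ingredients}
\paragraph{Symmetrization.}
Averaging over an exchangeable pair is a classical device \citep{stein1986}.
In optimization, \citet{saha2021} use a reflection to show that a sign-based estimator points along the gradient on average.
Our contribution is to use such a pairing in place of the smoothing identity, to bound the finite-difference bias with no loss in $d$.

\paragraph{The finite-difference error as a function of the direction.}
\citet{akhavan2024} differentiate the central difference with respect to the direction in their variance bound.
Derivative estimates like our Lemma~\ref{lem:lip} appear in \citet[Lemma C.4]{loginov2026}.

\paragraph{Descent with inexact gradients.}
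Lemma~\ref{lem:descent} is standard; see \citet{ghadimi2013} for the random output and \citet{li2021} for the one-step inequality.
We include its proof, so that nothing below relies on a cited result.

\section{Assumptions}\label{sec:assumptions}
Our hypotheses are those of \citet{hikima2025}, with constants $\sigma\ge0$ and $M,H>0$.

\begin{assumption}\label{asm:noise}
For every $\bx\in\R^d$, $\E_{\bxi\sim D(\bx)}[(f(\bx,\bxi)-F(\bx))^2]\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{asm:grad}
For all $\bx,\by\in\R^d$, $\|\nabla F(\bx)-\nabla F(\by)\|\le M\|\bx-\by\|$.
\end{assumption}

The third hypothesis is needed only for the faster rate.

\begin{assumption}\label{asm:hess}
For all $\bx,\by\in\R^d$, $\|\nabla^2F(\bx)-\nabla^2F(\by)\|_{\mathrm{op}}\le H\|\bx-\by\|$.
\end{assumption}

Assumptions~\ref{asm:noise} and~\ref{asm:grad} are in force throughout.
Every statement below holds with
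\[
(p,L):=(1,M),\qquad\text{and, under Assumption~\ref{asm:hess}, also with}\quad (p,L):=(2,H).
\]
We recall that if the gradient of a function $\phi$ is $\lambda$-Lipschitz on the segment from $\bx$ to $\by$, then integration along the segment gives
\begin{align}
|\phi(\by)-\phi(\bx)-\nabla\phi(\bx)^\top(\by-\bx)|\le\frac{\lambda}{2}\|\by-\bx\|^2. \label{eq:taylor}
\end{align}

\section{Theoretical analysis by reflection}
Section~\ref{sec:form} writes the spherical and Gaussian estimators in one form.
Section~\ref{sec:descent} reduces convergence to a bound on the mean squared error, and Section~\ref{sec:analysis} proves that bound and the main theorem.
Section~\ref{sec:compare} turns to coordinate-wise directions.

\subsection{Common form of the gradient estimators}\label{sec:form}
Let $\bv\in\R^d$ be a random vector such that
\begin{align}
Q\bv\text{ has the law of }\bv\text{ for every orthogonal }Q,\qquad \E[\|\bv\|^2]=1,\qquad K:=\E[\|\bv\|^8]^{1/2}<\infty. \label{eq:law}
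\end{align}
For a point $\bx$ and a radius $r>0$, draw $\bv$, then $\bxi^\pm\sim D(\bx\pm r\bv)$, and set
\begin{align}
\bh:=\frac{d}{2r}\bigl(f(\bx+r\bv,\bxi^+)-f(\bx-r\bv,\bxi^-)\bigr)\bv,
\qquad
\bg:=\frac1N\sum_{i=1}^N\bh^i, \label{eq:estimator}
\end{align}
where $\bh^1,\dots,\bh^N$ are independent copies of $\bh$.
One estimate $\bg$ costs $2N$ samples.
The two estimators of \citet{hikima2025} with smoothing parameter $\mu$ are the following special cases.\footnote{Their four theorems use one observation per query point. Averaging $m$ independent observations at each point only replaces $\sigma^2$ by $\sigma^2/m$ in our bounds.}
\begin{itemize}[itemsep=0pt]
\item \emph{Sphere:} $\bv$ is uniform on the unit sphere and $r=\mu$. Here $K=1$.
\item \emph{Gaussian:} $\bv=\bu/\sqrt d$ with $\bu\sim\mathcal N(\bzero,I)$, and $r=\sqrt d\,\mu$. By convexity, $K^2=\E[(\frac1d\sum_ju_j^2)^4]\le\E[u_1^8]=105$.
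\end{itemize}

We need two facts about moments. For every unit vector $\be$,
\begin{align}
\E[\|\bv\|^j]\le K^{j/4}\quad(0\le j\le8),
\qquad
\E[\|\bv\|^k(\be^\top\bv)^2]=\frac{\E[\|\bv\|^{k+2}]}{d}\le\frac Kd\quad(k=0,1,2). \label{eq:moments}
\end{align}
The first is Jensen's inequality, and $j=2$ shows that $K\ge1$.
For the second, the left side does not depend on $\be$, so it suffices to average it over $\be_1,\dots,\be_d$.
The equality for $k=0$ says that $d\,\E[\bv\bv^\top]=I$.

\subsection{Descent with an estimated gradient}\label{sec:descent}
Algorithm~\ref{alg} is the method analyzed by \citet{hikima2025}.
We write $\E_t$ for the expectation conditional on $\bx_0,\dots,\bx_t$.

\begin{algorithm}[h]
\caption{Gradient descent with estimated gradients}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} starting point $\bx_0$, step size $\eta$, horizon $T$
\For{$t=0,\dots,T$}
\State Form an estimate $\bg_t$ at $\bx_t$ from fresh samples, and set $\bx_{t+1}:=\bx_t-\eta\bg_t$
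\EndFor
\State \textbf{Output:} $\bar{\bx}_T:=\bx_\tau$ for an independent uniform index $\tau\in\{0,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Let $0<\eta\le1/M$ and $\delta\ge0$. If $\E_t[\|\bg_t-\nabla F(\bx_t)\|^2]\le\frac12\|\nabla F(\bx_t)\|^2+\delta$ for all $t$, then
\[
\E[\|\nabla F(\bar{\bx}_T)\|^2]\le\frac{4\Delta}{\eta(T+1)}+2\delta.
\]
\end{lemma}

\begin{proof}
Put $\ba_t:=\nabla F(\bx_t)$. By \eqref{eq:taylor} and $M\eta\le1$,
\[
F(\bx_{t+1})-F(\bx_t)\le-\eta\,\ba_t^\top\bg_t+\frac\eta2\|\bg_t\|^2=-\frac\eta2\|\ba_t\|^2+\frac\eta2\|\bg_t-\ba_t\|^2.
\]
Hence $\E[F(\bx_{t+1})-F^*]+\frac\eta4\E[\|\ba_t\|^2]\le\E[F(\bx_t)-F^*]+\frac\eta2\delta$, where all terms are nonnegative and, by induction, finite.
Sum over $t=0,\dots,T$ and divide by $\eta(T+1)/4$.
\end{proof}

\subsection{Analysis of spherical and Gaussian directions}\label{sec:analysis}
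Fix $\bx$, let $\ba:=\nabla F(\bx)$, and denote the error of the noiseless difference quotient along $\by\in\R^d$ by
\[
R(\by):=\frac{F(\bx+r\by)-F(\bx-r\by)}{2r}-\ba^\top\by.
\]

\begin{lemma}\label{lem:lip}
On the ball $\|\by\|\le\rho$, the map $\nabla R$ is $Lr^p\rho^{p-1}$-Lipschitz and satisfies $\|\nabla R\|\le Lr^p\rho^p$. Consequently,
\begin{align}
|R(\by)-R(\by')|\le Lr^p\|\by\|^p\,\|\by-\by'\|\qquad\text{whenever }\|\by'\|\le\|\by\|. \label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
We have $\nabla R(\by)=\frac12\bigl(\nabla F(\bx+r\by)+\nabla F(\bx-r\by)\bigr)-\ba$, which is $Mr$-Lipschitz by Assumption~\ref{asm:grad}.
Under Assumption~\ref{asm:hess},
\[
\|\nabla^2R(\by)\|_{\mathrm{op}}=\frac r2\|\nabla^2F(\bx+r\by)-\nabla^2F(\bx-r\by)\|_{\mathrm{op}}\le Hr^2\rho.
\]
This proves the first claim for both values of $p$.
The second follows because $\nabla R(\bzero)=\bzero$.
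The mean value inequality on the ball of radius $\|\by\|$ then gives \eqref{eq:lip}.
\end{proof}

We use \eqref{eq:lip} twice. Comparing $\bv$ with its mirror image bounds the bias, and comparing it with the origin bounds the second moment.

\begin{lemma}\label{lem:key}
Under \eqref{eq:law}, the vector $\bh$ in \eqref{eq:estimator} satisfies
\[
\|\E[\bh]-\ba\|\le KLr^p,
\qquad
\E[\|\bh\|^2]\le2Kd\|\ba\|^2+2d^2(KLr^p)^2+\frac{d^2\sigma^2}{r^2}.
\]
\end{lemma}

\begin{proof}
Write $\bh=d\,(\ba^\top\bv+R(\bv)+\zeta)\,\bv$, where $2r\zeta$ is the difference of the two observation errors.
Then $\E[\zeta\mid\bv]=0$, and $\E[\zeta^2\mid\bv]\le\sigma^2/r^2$ by Assumption~\ref{asm:noise}.
Since $R(\bzero)=0$, \eqref{eq:lip} gives $|R(\bv)|\le Lr^p\|\bv\|^{p+1}$. Therefore
\[
\E[\|\bh\|^2]\le d^2\,\E\Bigl[\Bigl(2(\ba^\top\bv)^2+2L^2r^{2p}\|\bv\|^{2p+2}+\frac{\sigma^2}{r^2}\Bigr)\|\bv\|^2\Bigr],
\]
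and the second-moment bound follows from \eqref{eq:moments}.

Because $d\,\E[\bv\bv^\top]=I$, the bias is $\E[\bh]-\ba=d\,\E[R(\bv)\bv]$.
Fix a unit vector $\be$ and let $\bv':=\bv-2(\be^\top\bv)\be$ be the reflection of $\bv$ in the hyperplane $\be^\perp$. Then
\begin{align}
d\,\E[R(\bv)\,\be^\top\bv]
\overset{(a)}{=}\frac d2\,\E\bigl[(R(\bv)-R(\bv'))\,\be^\top\bv\bigr]
\overset{(b)}{\le}dLr^p\,\E\bigl[\|\bv\|^p(\be^\top\bv)^2\bigr]
\overset{(c)}{\le}KLr^p, \label{eq:reflect}
\end{align}
where (a) holds because $\bv'$ has the law of $\bv$ and $\be^\top\bv'=-\be^\top\bv$;
(b) is \eqref{eq:lip} with $\|\bv'\|=\|\bv\|$ and $\|\bv-\bv'\|=2|\be^\top\bv|$;
and (c) is \eqref{eq:moments}.
Taking the supremum over $\be$ proves the bias bound.
\end{proof}

\paragraph{Interpretation of Lemma~\ref{lem:key}.}
On the unit sphere, $|\be^\top\bv|$ is typically of order $d^{-1/2}$.
Using only the size bound $|R(\bv)|\le Lr^p$ on the left of \eqref{eq:reflect} would thus give $\sqrt d\,Lr^p$.
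After the pairing, only the variation of $R$ between $\bv$ and $\bv'$ matters.
The distance between these points supplies a second factor $|\be^\top\bv|$, and the two factors together cancel $d$.

\medskip
The convergence guarantee now follows from the bias--variance decomposition.

\begin{theorem}\label{thm:general}
Run Algorithm~\ref{alg} with the estimator \eqref{eq:estimator} and directions satisfying \eqref{eq:law}.
If $0<\eta\le1/M$ and $N\ge4Kd$, then for all $r>0$ and $T\ge0$,
\begin{align}
\E[\|\nabla F(\bar{\bx}_T)\|^2]\le\frac{4\Delta}{\eta(T+1)}+\Bigl(2+\frac{4d^2}{N}\Bigr)(KLr^p)^2+\frac{2d^2\sigma^2}{r^2N}. \label{eq:bound}
\end{align}
\end{theorem}

\begin{proof}
At any point $\bx$, independence of the $\bh^i$ and Lemma~\ref{lem:key} give
\[
\E[\|\bg-\ba\|^2]\le\|\E[\bh]-\ba\|^2+\frac{\E[\|\bh\|^2]}{N}
\le\frac{2Kd}{N}\|\ba\|^2+\underbrace{\Bigl(1+\frac{2d^2}{N}\Bigr)(KLr^p)^2+\frac{d^2\sigma^2}{r^2N}}_{=:\delta}.
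\]
As $2Kd/N\le\frac12$, Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{theorem}[{\citealp[Theorems 9, 10, 14, and 15]{hikima2025}}]\label{thm:main}
Let $0<\epsilon\le1$ and $0<\eta\le1/M$. Run Algorithm~\ref{alg} with spherical or Gaussian directions and
\[
r:=\Bigl(\frac{\epsilon}{3KL}\Bigr)^{1/p},\qquad
N:=\Bigl\lceil d^2\max\Bigl\{4K,\frac{6\sigma^2}{r^2\epsilon^2}\Bigr\}\Bigr\rceil,\qquad
T:=\Bigl\lceil\frac{12\Delta}{\eta\epsilon^2}\Bigr\rceil.
\]
Then $\E[\|\nabla F(\bar{\bx}_T)\|^2]\le\epsilon^2$.
The number of samples is $O(d^2\epsilon^{-6})$ under Assumptions~\ref{asm:noise} and~\ref{asm:grad} (taking $p=1$), and $O(d^2\epsilon^{-5})$ under Assumptions~\ref{asm:noise}--\ref{asm:hess} (taking $p=2$).
\end{theorem}

\begin{proof}
Since $N\ge4Kd^2$, Theorem~\ref{thm:general} applies and $2+4d^2/N\le3$.
Each of the three terms in \eqref{eq:bound} is then at most $\epsilon^2/3$.
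As $K\le\sqrt{105}$, the algorithm uses $2N(T+1)=O(d^2\epsilon^{-4-2/p})$ samples.
\end{proof}

\paragraph{The original parameter choices.}
Theorem~\ref{thm:general} also covers the exact settings of \citet{hikima2025}.
In our notation, all four of their theorems take
\[
r=\Theta(\epsilon^{1/p}),\qquad N=d^2\epsilon^{-2-2/p},\qquad T=\Theta(\epsilon^{-2}),\qquad \eta\le\frac1{4M},
\]
with $\epsilon\le\frac13$, or $\epsilon\le\frac14$ in the Gaussian case with $p=2$.
Thus $N\ge27d^2$ for the sphere, where $4K=4$, and $N\ge64d^2$ for the Gaussian distribution, where $4K<41$.
So \eqref{eq:bound} holds and each of its terms is $O(\epsilon^2)$, which is the conclusion reached in their proofs.

\subsection{Comparison with coordinate-wise directions}\label{sec:compare}
The bounds against which \citet{hikima2025} compare their main result follow from the same lemmas.
The coordinate-wise estimator takes as its $i$-th component the central difference along $\be_i$, with $m$ independent observations averaged at each of $\bx\pm r\be_i$.
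This component has bias $R(\be_i)$ and variance at most $\sigma^2/(mr^2)$.
By \eqref{eq:lip}, Lemma~\ref{lem:descent} applies with
\[
\delta=dL^2r^{2p}+\frac{d\sigma^2}{mr^2}.
\]
Suitable choices $r=\Theta((\epsilon/\sqrt d)^{1/p})$, $m=\Theta(dr^{-2}\epsilon^{-2})$, and $T=\Theta(\epsilon^{-2})$ give accuracy $\epsilon^2$ with $2dm(T+1)=O(d^{2+1/p}\epsilon^{-4-2/p})$ samples.
These are the rates $O(d^3\epsilon^{-6})$ and $O(d^{5/2}\epsilon^{-5})$ of their Theorems 4 and 5.

Pairing gains nothing here, since the mirror image of $\be_i$ in $\be_i^\perp$ is at distance $2$ from $\be_i$.
The extra factor $\sqrt d$ in the bias does occur: for $F(\bx)=Lr^{p+1}\sum_i\sin(x_i/r)$, the bias at $\bx=\bzero$ has norm $(1-\sin1)\sqrt d\,Lr^p$.

\section{Conclusion}
We have derived the $O(d^2\epsilon^{-6})$ and $O(d^2\epsilon^{-5})$ bounds for spherical and Gaussian directions from one Lipschitz estimate and one reflection.
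The argument traces the advantage of these directions to a geometric fact: the sign of any one component can be reversed by a short move that preserves the distribution.
Rademacher directions have this property along the coordinate axes, and Appendix~\ref{app:rad} shows that this is enough.
All complexity statements in this paper are upper bounds for Algorithm~\ref{alg}, and we make no claim of optimality.

\appendix

\section{Extension to Rademacher directions}\label{app:rad}
This appendix is not needed for Theorem~\ref{thm:main}.
Let $\bv$ be uniform on $\{\pm d^{-1/2}\}^d$.
With $r=\sqrt d\,\mu$, \eqref{eq:estimator} is the estimator of \citet[Appendix E]{hikima2025}, for which they prove the bounds $O(d^3\epsilon^{-6})$ and $O(d^{5/2}\epsilon^{-5})$.
The law of $\bv$ is preserved by reflections in the coordinate hyperplanes.
Pairing by these reflections produces the usual discrete derivatives on the cube \citep[Chapter 2]{odonnell2014}, which we compare with the partial derivatives of $R$ at the common point $\bv$.

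\begin{theorem}\label{thm:rad}
For Rademacher directions, the conclusions of Lemma~\ref{lem:key} and Theorems~\ref{thm:general} and~\ref{thm:main} hold with $K$ replaced by $2$.
In particular, the sample complexity is $O(d^2\epsilon^{-6})$ under Assumptions~\ref{asm:noise} and~\ref{asm:grad}, and $O(d^2\epsilon^{-5})$ under Assumptions~\ref{asm:noise}--\ref{asm:hess}.
\end{theorem}

\begin{proof}
Since $\|\bv\|=1$ and $d\,\E[\bv\bv^\top]=I$, the relations \eqref{eq:moments} hold with $K=2$.
The only other use of symmetry was in \eqref{eq:reflect}, so it remains to show that $\|d\,\E[R(\bv)\bv]\|\le2\lambda$, where $\lambda:=Lr^p$.

By Lemma~\ref{lem:lip}, on the unit ball $\nabla R$ is $\lambda$-Lipschitz and has norm at most $\lambda$.
Let $\bv^{(i)}:=\bv-2v_i\be_i$.
As $v_i^2=1/d$, \eqref{eq:taylor} gives
\[
R(\bv)-R(\bv^{(i)})=2v_i\,\partial_iR(\bv)+\theta_i,\qquad|\theta_i|\le\frac{2\lambda}{d}.
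\]
The vector $\bv^{(i)}$ has the law of $\bv$ and the opposite $i$-th component. Hence
\[
d\,\E[R(\bv)v_i]=\frac d2\,\E\bigl[(R(\bv)-R(\bv^{(i)}))v_i\bigr]=\E[\partial_iR(\bv)]+w_i,
\qquad w_i:=\frac d2\,\E[\theta_iv_i].
\]
Here $|w_i|\le\lambda/\sqrt d$, so $\|d\,\E[R(\bv)\bv]\|\le\|\E[\nabla R(\bv)]\|+\|\bw\|\le2\lambda$.
\end{proof}

\end{document}
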